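# A direct proof of the solution set characterizations for nondifferentiable pseudoinvex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Yang and Lee (J. Inequal. Appl., 2011) described the solution set of a pseudoinvex program in five ways, using one known solution and the upper Dini derivative. We give a short proof of their theorem from the definitions. It assumes that the feasible set is η-invex, that the objective is pseudoinvex with a subodd upper Dini derivative, and that η satisfies Condition C. No extreme value theorem or pseudomonotonicity is used. The other two hypotheses of the original theorem, radial upper semicontinuity and Condition A, are removed. The corresponding results for variational-like inequalities follow, with the original continuity assumption on the derivative retained in the Minty case.

**Keywords:** Pseudoinvex programs, Solution sets, Upper Dini derivative, Condition C, Variational-like inequalities

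## 1 Introduction

When a program has many solutions, one of them can often be used to identify all the others. Mangasarian [1] showed how to do this for convex programs. Jeyakumar and Yang [2] treated pseudolinear programs, and Yang [3] treated differentiable pseudoinvex programs. Liu, Yang and Lee [4, Theorem 4.2] then replaced the gradient by the upper Dini derivative. Related results for invariant pseudolinear programs were obtained by Ansari and Rezaei [5].

The proof in [4], which is the only earlier proof of this theorem known to us, has four stages. Prequasiinvexity is established by maximizing the objective along a segment, which is where semicontinuity and Condition A enter. The derivative is next shown to be η-pseudomonotone. This is used to show that the derivative vanishes between solutions, and a cycle of inclusions completes the argument. Semicontinuity also appears in the theorem of Diewert [6] that a radially lower semicontinuous function, pseudoconvex with respect to the lower Dini derivative, is quasiconvex. Ivanov's later proof of that theorem [7, Theorem 3] again selects an extremal point.

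In this note we observe that no extremal point is needed. At *any* point of a segment where the objective is too large, pseudoinvexity gives two descent directions. Condition C makes them opposite, and suboddness forbids this. The objective is therefore constant on the η-segment determined by two solutions, and all five characterizations follow at once.

Both steps have precedents. Applying a first-order condition twice at an intermediate point, and aligning the two directions by Condition C, is the device used by Mohan and Neogy [8] to pass from differentiable invexity to preinvexity. Suboddness is a standard substitute for linearity of the derivative (see Sach and Penot [9]), and we claim no novelty for the two-direction argument when $\eta(x,y)=x-y$. Deducing that the derivative vanishes from constancy on a segment is also standard; see, for example, Ivanov [10, proof of Theorem 2.3]. Our contribution is to show that these two steps suffice for the whole theorem of [4], under fewer hypotheses.

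The complete proof consists of Theorems 3.1 and 4.1 and uses no cited result.

## 2 Preliminaries

Fix a nonempty set $\Gamma\subseteq R^n$ and maps $f:\Gamma\to R$ and $\eta:\Gamma\times\Gamma\to R^n$.

**Definition 2.1.** (See [8]) *The set $\Gamma$ is η-invex if it contains $y+\lambda\eta(x,y)$ whenever $x,y\in\Gamma$ and $\lambda\in[0,1]$.*

We assume throughout that $\Gamma$ is η-invex.

**Condition C** (See [8]): Whenever $x,y\in\Gamma$, $\lambda\in[0,1]$ and $z=y+\lambda\eta(x,y)$,

$$\eta(x,z)=(1-\lambda)\eta(x,y),\qquad \eta(y,z)=-\lambda\eta(x,y).$$

Call a direction $d$ *feasible* at $z\in\Gamma$ if $z+td\in\Gamma$ for all small $t>0$. By η-invexity, every positive multiple of $\eta(x,z)$, with $x\in\Gamma$, is feasible at $z$.

**Definition 2.2.** *For $d$ feasible at $z$, the upper Dini derivative is*

$$f'_+(z;d)=\limsup_{t\to0^+}\frac{f(z+td)-f(z)}{t}\in R\cup\{\pm\infty\}.$$

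Directly from the definition,

$$f'_+(z;0)=0,\qquad f'_+(z;rd)=rf'_+(z;d)\quad (r>0). \tag{2.1}$$

**Definition 2.3.** (See [4,9]) *The derivative $f'_+$ is subodd if $f'_+(z;d)+f'_+(z;-d)\ge0$ whenever $z\in\Gamma$, $d\neq0$, and both $d$ and $-d$ are feasible at $z$.*

We use suboddness only to exclude the case in which one term is negative and the other is nonpositive. The convention chosen for $\infty-\infty$ is therefore immaterial.

## 3 Pseudoinvexity

We state the definition of [4] in contrapositive form.

**Definition 3.1.** *The function $f$ is pseudoinvex with respect to η if, for all $x,z\in\Gamma$,*

$$f(x)<f(z)\ \Longrightarrow\ f'_+(z;\eta(x,z))<0. \tag{3.1}$$

**Theorem 3.1.** *Let $\Gamma$ be η-invex, and assume that*

(1) *$f$ is pseudoinvex with respect to η;*

(2) *η satisfies Condition C;*

(3) *$f'_+$ is subodd.*

*Then $f$ is prequasiinvex, that is,*

$$f(y+\lambda\eta(x,y))\le\max\{f(x),f(y)\}\qquad\text{for all }x,y\in\Gamma,\ \lambda\in[0,1].$$

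*Proof.* Put $d=\eta(x,y)$ and $z=y+\lambda d$. If $f(z)$ exceeds both $f(x)$ and $f(y)$, then (3.1) and Condition C give

$$f'_+(z;(1-\lambda)d)<0,\qquad f'_+(z;-\lambda d)<0.$$

By (2.1), neither direction is zero, and we may cancel the positive factors $1-\lambda$ and $\lambda$. Thus $f'_+(z;d)<0$ and $f'_+(z;-d)<0$, contrary to suboddness. ∎

**Remark 3.1.** Two further assumptions are made in [4]. The first is Condition A, namely $f(y+\eta(x,y))\le f(x)$ for all $x,y\in\Gamma$. This already follows from (1) and (2). Indeed, for $z=y+\eta(x,y)$, Condition C gives $\eta(x,z)=0$, so (3.1) rules out $f(x)<f(z)$.

The second is radial upper semicontinuity, meaning that each function $\lambda\mapsto f(y+\lambda\eta(x,y))$ is upper semicontinuous on $[0,1]$. The next example shows that dropping it enlarges the class of functions covered.

**Example 3.1.** Take $\Gamma=R$ and $\eta(x,y)=x-y$. Let $f(x)=0$ for $x\le0$ and $f(x)=1+x$ for $x>0$. If $f(x)<f(z)$, then $z>0$ and $f'_+(z;x-z)=x-z<0$. The derivative is linear in the direction away from $0$ and nonnegative at $0$, so it is subodd. Hence (1)–(3) hold, although $f$ is not upper semicontinuous at $0$.

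## 4 Characterizations of the solution set

Let $S$ denote the set of solutions of

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in\Gamma.$$

The following is [4, Theorem 4.2] without radial upper semicontinuity or Condition A.

**Theorem 4.1.** *Let $\Gamma$ be η-invex, let $\bar x\in S$, and assume that*

(1) *$f$ is pseudoinvex with respect to η;*

(2) *η satisfies Condition C;*

(3) *$f'_+$ is subodd.*

*Then*

$$S=\tilde S=\tilde S_1=S^*=S_1^*=\tilde S\cap\hat S,$$

*where*

$$\begin{aligned}
\tilde S&=\{x\in\Gamma : f'_+(x;\eta(\bar x,x))=0\},\\
\tilde S_1&=\{x\in\Gamma : f'_+(x;\eta(\bar x,x))\ge0\},\\
S^*&=\{x\in\Gamma : f'_+(\bar x;\eta(x,\bar x))=f'_+(x;\eta(\bar x,x))\},\\
S_1^*&=\{x\in\Gamma : f'_+(\bar x;\eta(x,\bar x))\le f'_+(x;\eta(\bar x,x))\},\\
\hat S&=\{x\in\Gamma : f'_+(\bar x;\eta(x,\bar x))=0\}.
\end{aligned}$$

*Proof.* If $x\in\Gamma\setminus S$, then

$$f'_+(x;\eta(\bar x,x))<0\le f'_+(\bar x;\eta(x,\bar x)). \tag{4.1}$$

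The first inequality is (3.1), and the second holds because difference quotients at a minimizer are nonnegative. So $x$ lies in none of the five sets $\tilde S$, $\tilde S_1$, $S^*$, $S_1^*$, $\tilde S\cap\hat S$.

If $x\in S$, then Theorem 3.1 shows that $f$ takes its minimum value at $x+\lambda\eta(\bar x,x)$ and at $\bar x+\lambda\eta(x,\bar x)$ for every $\lambda\in[0,1]$. The difference quotients along these segments are zero, and hence

$$f'_+(x;\eta(\bar x,x))=0=f'_+(\bar x;\eta(x,\bar x)). \tag{4.2}$$

So $x$ lies in all five sets. ∎

**Remark 4.1.** For convex $\Gamma$, the map $\eta(x,y)=x-y$ satisfies Condition C. Theorem 4.1 thus covers pseudoconvex functions with a subodd upper Dini derivative, and gives [4, Corollary 4.1] without semicontinuity.

None of (1)–(3) can simply be deleted. In each example below, the other two hypotheses hold, as do radial upper semicontinuity and Condition A, yet $S\ne\tilde S$.

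**Example 4.1.** (Without pseudoinvexity) Take $\Gamma=[-1,1]$, $\eta(x,y)=x-y$, $f(x)=x^3$ and $\bar x=-1$. Then $0\in\tilde S\setminus S$.

**Example 4.2.** (Without Condition C) Take $\Gamma=R^2$ and $f(x)=|x_1x_2|$. Put $\eta(x,y)=x-y$ if $f(y)=0$, and $\eta(x,y)=-y$ otherwise. Condition A holds because $y+\eta(x,y)$ is $x$ or $0$. Where $f(y)>0$, the function is differentiable and $f'_+(y;-y)=-2f(y)<0$. At all other points its directional derivatives are nonnegative. This gives (1) and (3). For the solutions $\bar x=(0,1)$ and $x=(1,0)$, however, $f'_+(x;\eta(\bar x,x))=1$.

**Example 4.3.** (Without suboddness) Take $\Gamma=R$ and $\eta(x,y)=x-y$. Put $f(1/k)=1/k$ for integers $k\ge2$, and $f=0$ elsewhere. Each set $\{f\ge c\}$ with $c>0$ is finite, so $f$ is upper semicontinuous. It is pseudoinvex because $f'_+(1/k;d)=-\infty$ for $k\ge2$ and $d\ne0$. For the solutions $\bar x=1$ and $x=0$, however, $f'_+(x;\eta(\bar x,x))=1$.

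## 5 Variational-like inequalities

The Stampacchia-type and Minty-type variational-like inequalities have the solution sets

$$\begin{aligned}
S_{\rm SVLI}&=\{y\in\Gamma : f'_+(y;\eta(x,y))\ge0\ \text{ for all }x\in\Gamma\},\\
S_{\rm MVLI}&=\{y\in\Gamma : f'_+(x;\eta(y,x))\le0\ \text{ for all }x\in\Gamma\}.
\end{aligned}$$

Their characterizations in [4, Theorems 5.3 and 5.4] also hold without radial upper semicontinuity or Condition A.

**Theorem 5.1.** *Let $\Gamma$ be η-invex, and assume (1)–(3) of Theorem 4.1.*

(i) *We have $S_{\rm SVLI}=S\subseteq S_{\rm MVLI}$.*

(ii) *If, for all $x,y\in\Gamma$, the map $\lambda\mapsto f'_+(y+\lambda\eta(x,y);\eta(x,y))$ is right continuous at $0$, then $S_{\rm MVLI}=S$.*

*Thus, given any one of its points $\bar x$, the set $S_{\rm SVLI}$ has the five descriptions in Theorem 4.1. Under the assumption in (ii), so does $S_{\rm MVLI}$.*

*Proof.* (i) By (4.1) and (4.2), every $\bar x\in S$ solves both inequalities. By (3.1), no point outside $S$ belongs to $S_{\rm SVLI}$.

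(ii) We use the usual Minty argument, as in [4, Theorem 5.2]. Let $y\in S_{\rm MVLI}$ and $x\in\Gamma$. Put $d=\eta(x,y)$ and $z=y+\lambda d$ with $0<\lambda<1$. Condition C and (2.1) give

$$\lambda f'_+(z;-d)=f'_+(z;\eta(y,z))\le0.$$

Hence $f'_+(z;d)\ge0$, by suboddness if $d\neq0$ and by (2.1) if $d=0$. Letting $\lambda\to0^+$ yields $f'_+(y;d)\ge0$. Since $x$ was arbitrary, $y\in S_{\rm SVLI}=S$. ∎
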